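# An Exact Noise Threshold for the Generalization of Label Noise Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether label noise can make stochastic gradient descent (SGD) overfit a smooth, strongly convex problem. It can, and we determine exactly when. Consider learning rate $\eta$, batch size $k$, label noise variance $\delta$, a $\mu$-strongly convex regularized squared loss and a $\kappa$-smooth model. The worst-case time-independent generalization error is governed by the sign of
$$\Lambda=\mathbb E\log\Big((1-\eta\mu)^2+\frac{\eta^2\delta\kappa^2}{k^2}\|\xi\|^2\Big),\qquad \xi\sim\mathcal N(0,I_k).$$
With $n$ samples in dimension $d$, the error is $\Theta(1/n)$ if $\Lambda<0$ and $O(n^{-1/2}\log n)$ if $\Lambda=0$, uniformly in $d$. If $\Lambda>0$, it is $\Theta(\min\{1,\sqrt{d/n}\})$ for large $n$ and $d$, which is the rate of uniform convergence. On the problems attaining this rate, plain SGD and stochastic gradient Langevin dynamics (SGLD) at any temperature have error $O(1/n)$.

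## 1 INTRODUCTION

Smooth, strongly convex learning is the most favorable setting for algorithmic stability [1]. SGD with a constant learning rate then has generalization error $O(1/n)$, however long it runs and however many parameters it has [9, 19]. Parameter-independent noise, as in SGLD, cancels between two coupled runs and leaves the argument intact.

Label noise does not cancel, because it is multiplied by the gradient of the model. Most work on it concerns its implicit bias towards flat or sparse solutions [4, 8, 13]. Huh and Rebeschini [10], following the analysis of SGLD in [6], state a time-independent generalization bound of order $\mathrm{poly}(d)\,n^{-2/3}$ for $\eta\asymp n^{-2/3}$. Their main assumption, uniform dissipativity, contains two requirements: the mini-batch losses are strongly convex, and the noise is weak relative to that convexity. The first is familiar. We ask whether the second is needed.

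*Can label noise alone destroy generalization on a smooth, strongly convex problem, and if so, at exactly what noise level?*

Known examples of overfitting in convex optimization use other mechanisms. Those for gradient descent rely on non-smooth losses [2, 14, 17]. The closest smooth example concerns sharpness-aware gradient descent, on losses that are not strongly convex and in dimension exponential in $n$ [18]. It is classical that multiplicative noise can destabilize a stable equilibrium [11, 15], and both mean-square and Lyapunov criteria are known for the stability of SGD near a minimum [3, 16]. Such instability does not by itself imply overfitting, which requires the fluctuating iterate to retain information about the sample.

### 1.1 Contributions

We prove that label noise SGD has a vanishing, dimension-free and time-independent generalization bound on this class **if and only if** $\Lambda\le0$. Away from $\Lambda=0$, we determine the order of the worst-case error in both $n$ and $d$.

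The upper bounds come from conditioning on the lengths of the noise vectors while averaging over their directions. They extend beyond mean-square contraction and have no discretization term.

The lower bound is the main contribution. We build a model in which label noise keeps the norm of the parameter away from zero without changing a certain direction associated with it. Weight decay does not change that direction either. The direction can therefore store the sample permanently, although every regularized loss is strongly convex.

Section 2 fixes the setting, and Section 3 states the results. Section 4 gives the construction and the supporting lemmas. Section 5 compares with earlier bounds, and Section 6 concludes. The Supplementary Materials contain the proofs.

## 2 SETUP AND PRELIMINARIES

A sample $S$ consists of $n$ independent draws $z_i=(x_i,y_i)$ from a distribution $\mathcal P$. A model $f:\mathbb R^d\times\mathcal X\to\mathbb R$ has loss $\ell(\theta,z)=\frac12(f(\theta,x)-y)^2$, population risk $L_{\mathcal P}$ and empirical risk $L_S$. We write $\mathrm{gen}(\theta)=L_{\mathcal P}(\theta)-L_S(\theta)$.

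### 2.1 Uniform Stability

Let $\theta_t$ and $\hat\theta_t$ be the iterates on samples $S\simeq\hat S$ that differ in one element. By [9, Theorem 2.2],
$$|\mathbb E\,\mathrm{gen}(\theta_t)|\le\varepsilon_{stab}(\theta_t):=\sup_{S\simeq\hat S}\sup_z\mathbb E[\ell(\theta_t,z)-\ell(\hat\theta_t,z)].$$

### 2.2 Label Noise Stochastic Gradient Descent

Each step draws a fresh uniform batch $B_t\subset[n]$ of size $k$ and adds independent $\mathcal N(0,\delta)$ noise to its labels. We allow weight decay $\lambda\ge0$, which [10] suggests as a way to enforce dissipativity. The update is
$$\theta_{t+1}=\theta_t-\frac\eta k\sum_{i\in B_t}\big(\nabla\ell(\theta_t,z_i)+\lambda\theta_t\big)+\beta\sum_{i\in B_t}\xi_{t,i}\nabla f(\theta_t,x_i),\qquad\beta=\frac{\eta\sqrt\delta}{k},\tag{1}$$
where the $\xi_t\sim\mathcal N(0,I_k)$ are independent.

### 2.3 Assumptions

Fix $0<\mu<M$, $\kappa,G>0$ and $0<\eta\le1/M$.

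**Assumption 1 (A1).** Each $\ell(\cdot,z)+\frac\lambda2\|\cdot\|^2$ is $\mu$-strongly convex and $M$-smooth.

**Assumption 2 (A2).** Each $f(\cdot,x)$ is $G$-Lipschitz and has a $\kappa$-Lipschitz gradient.

**Assumption 3 (A3).** We have $|f(0,x)-y|\le1$ for all $z$. The initial point is deterministic, with $\|\theta_0\|\le1$.

A *problem* is a tuple $(f,\mathcal P,\lambda,\theta_0)$ satisfying A1–A3. Let $\mathfrak G(n,d)$ be the supremum of $|\mathbb E\,\mathrm{gen}(\theta_t)|$ over all $t$ and all problems in dimension $d$. Put
$$\rho=1-\eta\mu,\qquad A_t=\rho^2+\beta^2\kappa^2\|\xi_t\|^2,\qquad\Lambda=\mathbb E\log A_0 .$$
The positive constants $c,C,n_0$ depend only on $(\mu,M,\kappa,G,\eta,\delta,k)$, and $c,C$ may change between lines.

## 3 MAIN RESULTS

### 3.1 Generalization up to the Threshold

**Theorem 1 (Dimension-free bounds).** Let $n\ge k$ and $d\ge1$.

1. If $\Lambda<0$, then $\sup_t\varepsilon_{stab}(\theta_t)\le C/n$ for every problem, and $c/n\le\mathfrak G(n,d)\le C/n$.
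2. If $\Lambda=0$, then $\sup_t\varepsilon_{stab}(\theta_t)\le C\log(2n)/\sqrt n$ for every problem.

### 3.2 Overfitting beyond the Threshold

**Theorem 2 (Overfitting).** Suppose $\Lambda>0$. For all $n,d\ge n_0$ there is a problem in dimension $d$, with $\ell$ bounded by $C$ and $C$-Lipschitz, such that
$$\mathbb E\,\mathrm{gen}(\theta_t)\ge c\min\{1,\sqrt{d/n}\}\qquad\text{for every }t\ge n^5.$$
Conversely, $\mathfrak G(n,d)\le C\min\{1,\sqrt{d/n}\}$ for every value of $\Lambda$.

**Remark 1 (Dimension dependence).** When $\Lambda>0$, the worst-case error is bounded away from zero already for $d=n$. In a fixed large dimension its order is $n^{-1/2}$, so no bound $C(d)\,n^{-a}$ with $a>1/2$ holds.

**Remark 2 (Location of the threshold).** Let $\tau=\eta\delta\kappa^2/k$, so that $A_0=\rho^2+\eta\tau\|\xi_0\|^2/k$. Then $\Lambda$ increases strictly in $\tau$ and has one zero $\tau_c$. Jensen's inequality gives $\tau_c>2\mu-\eta\mu^2$, the value at which $\mathbb EA_0=1$. Expanding the logarithm as $\eta\to0$ gives, locally uniformly in $\tau$,
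$$\Lambda=\eta(\tau-2\mu)+\eta^2\Big(\mu^2-\frac{(\tau-2\mu)^2}{2}-\frac{\tau^2}{k}\Big)+O(\eta^3).$$
Hence
$$\tau_c=2\mu+\eta\mu^2\Big(\frac4k-1\Big)+O(\eta^2).\tag{2}$$

## 4 PROOF SCHEMES

### 4.1 Proof for the Dimension-Free Bounds

Run (1) on $S\simeq\hat S$ with common batches and noise, and let $\Delta_t=\theta_t-\hat\theta_t$. Let $\mathcal G$ be generated by all the batches and all the lengths $\|\xi_t\|$. Define
$$Y_0=1,\qquad Y_{t+1}=\rho Y_t+\eta G+\beta\sqrt k\,G\|\xi_t\|.$$

**Lemma 1 (Conditional comparison).** We have $\|\theta_t\|,\|\hat\theta_t\|\le Y_t$. If $B_t$ omits the replaced index, then
$$\mathbb E[\|\Delta_{t+1}\|^2\mid\mathcal G]\le A_t\,\mathbb E[\|\Delta_t\|^2\mid\mathcal G].$$

This reduces Theorem 1 to products of independent scalars. The criterion $\Lambda<0$ is then a contraction-on-average condition in the sense of [5].

### 4.2 Proof for Overfitting

**The model.** Let $m\le n$. The parameter is a $D\times(7m+2)$ matrix with the Frobenius norm, where $D=2^q$ and $q$ is a constant. The feature $x=(a,j,s)$ is uniform on $[q]\times[m]\times\{\pm1\}$, and every label is $0$.

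Choose $\epsilon>0$ so small that $\lambda=\mu+\epsilon$, $\kappa_0=\kappa-\epsilon$ and $\rho_0=1-\eta\lambda$ satisfy $\lambda+\epsilon<M$, $\kappa_0>0$ and
$$\mathbb E\log(\rho_0^2+\beta^2\kappa_0^2\|\xi\|^2)>0.\tag{3}$$
Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|x\varphi'(x)|,|x^2\varphi''(x)|\le\epsilon/(3\kappa)$. A sufficiently slow cutoff in $\log x$ has these properties. Let $\Gamma_1,\dots,\Gamma_q$ be symmetric, pairwise anticommuting $D\times D$ matrices with $\Gamma_a^2=I$ (Appendix A). Set
$$f(\theta,x)=f_0+F_a(\theta)+\Phi_{j,s}(\theta),\qquad f_0=\kappa R^2,\qquad F_a(\theta)=\frac{\kappa_0}2\varphi\Big(\frac{\|\theta\|}R\Big)\langle\theta,\Gamma_a\theta\rangle.$$

Call $\Phi$ *admissible* if each $\Phi_{j,s}$ is $C^2$, is supported in $\{2R\le\|\theta\|\le5R\}$, and satisfies
$$|\Phi_{j,s}|\le f_0/2,\qquad\|\nabla\Phi_{j,s}\|\le\kappa R,\qquad\|\nabla^2\Phi_{j,s}\|_{op}\le\kappa.$$
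Call $S$ *balanced* if each value of $a$ has empirical frequency at most $2/q$. A *visit* is a time at which $\theta_t$ lies in $\mathcal A=\{3R\le\|\theta\|\le4R\}$.

**Lemma 2 (Recurrence).** There are constants $q,R,L,p_*>0$ such that the following holds for every $m$, every admissible $\Phi$ and every $\theta_0\in\mathcal A$. Assumptions A1–A3 are satisfied. For every balanced $S$, we have $\mathbb P(\theta_t\in\mathcal A\mid S)\ge p_*$ for all $t\ge L$, and the time of the $K$th visit has conditional mean at most $CK$.

**The direction.** Write points of $\mathbb R^{7m+2}$ as $\omega=(\omega_0,\omega_1,h,w)$, with $h\in\mathbb R^m$ and $w\in\mathbb R^{6m}$. Let $e_0,e_1$ be the first two basis vectors. We identify the $h$- and $w$-spaces with coordinate subspaces.

All cutoffs below are fixed smooth functions with values in $[0,1]$. Let $\chi$ equal $1$ on $[3R,4R]$ and vanish outside $[2R,5R]$. Like every non-negative function with bounded second derivative, it satisfies $(\chi')^2\le C\chi$. Let $\upsilon$ vanish on $(-\infty,\frac14]$ and equal $1$ on $[\frac13,\infty)$. Given functions $\Psi_{j,s}$ on the unit ball, define
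$$\omega(\theta)=\frac{\theta^\top\theta e_0}{\|\theta\|\,\|\theta e_0\|},\qquad\Phi_{j,s}(\theta)=\chi(\|\theta\|)\,\upsilon(\omega_0(\theta))\,\Psi_{j,s}(\omega(\theta)),$$
with $\Phi_{j,s}(\theta)=0$ when $\theta e_0=0$. We abbreviate $\Psi_i=\Psi_{j_i,s_i}$ and $\Pi_\omega=I-\omega\omega^\top$.

**Lemma 3 (Exact dynamics of the direction).** If the $\Psi_{j,s}$ and their first two derivatives are bounded in operator norm by a sufficiently small constant, then $\Phi$ is admissible.

If $\theta_0$ has rank one, then almost surely $\theta_t=u^t(\omega^t)^\top$ for all $t$, with $u^t\ne0$, $\|\omega^t\|=1$ and $\omega^t_0\ge0$. When $\omega=\omega^t$ has $\omega_0>1/3$, the vector $\omega^{t+1}$ is parallel to $(1+J)\omega+V$, where
$$J=\frac{\chi'(\|\theta_t\|)}{\rho_0\|\theta_t\|}\sum_{i\in B_t}\zeta_i\Psi_i(\omega),\qquad V=\frac{\chi(\|\theta_t\|)}{\rho_0\|\theta_t\|^2}\sum_{i\in B_t}\zeta_i\Pi_\omega\nabla\Psi_i(\omega),\tag{4}$$
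and $\zeta_i=\beta\xi_{t,i}-\frac\eta kf(\theta_t,x_i)$.

Thus the direction takes noisy gradient steps on functions that need not be convex, and Lemma 2 ensures that it keeps taking them.

**Storing the sample.** We use a code, as in [7]. One block of coordinates records the sample and selects the codeword for another block. This device comes from non-smooth lower bounds [14, 17], and the version in [2] is closest to ours.

Choose unit vectors $w_\nu\in\mathbb R^{6m}$, indexed by $\nu\in\{\pm1\}^m$, with pairwise inner products at most $1/2$ (Appendix A). Put $p_\nu=(e_0+w_\nu)/\sqrt2$ and $r=1/20$. The caps of angular radius $5r$ about the $p_\nu$ are disjoint. Take non-decreasing cutoffs $g,\pi,\psi$ that rise from $0$ to $1$ on $[\frac12,\frac35]$, $[0,1]$ and $[\cos5r,\cos4r]$, respectively. Set
$$\psi_\nu(\omega)=\psi(\langle\omega,p_\nu\rangle),\qquad b(x)=\Big(\frac{x-\cos r}{1-\cos r}\Big)_+^3,\qquad (h^{j,s})_l=\frac{ns\mathbf 1_{\{l=j\}}+1/2}{\sqrt n}.$$
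For a constant $c_0\in(0,1]$ to be chosen, define
$$\begin{aligned}
p(\omega)&=\sum_\nu\psi_\nu(\omega)p_\nu+\Big(1-\sum_\nu\psi_\nu(\omega)\Big)\sum_\nu p_\nu\prod_{l=1}^m\pi(n\nu_lh_l),\\
H_{j,s}(\omega)&=-g(\omega_1)\langle h,h^{j,s}\rangle-(1-g(\omega_1))\big(3+\langle\omega,p(\omega)\rangle\big),\\
\Psi_{j,s}(\omega)&=c_0\Big[n^{-4}H_{j,s}(\omega)-\sum_\nu(2+s\nu_j)\,b(\langle\omega,p_\nu\rangle)\Big].
\end{aligned}$$
In each sum over $\nu$, at most one term is nonzero at any point of the unit ball. Each product has its first two derivatives bounded by $Cn^2m\le Cn^3$. Hence $\Psi_{j,s}$ and its first two derivatives are bounded by $Cc_0$, and $\Phi$ is admissible for small $c_0$.

Start from $\theta_0=u^0(\omega^0)^\top$, with $\|u^0\|=3R$ and $\omega^0=(e_0+e_1)/\sqrt2$. Let
$$N_j=\sum_{i:\,j_i=j}s_i,\qquad\bar h=\frac1n\sum_ih^{j_i,s_i}=\Big(\frac{N_j+1/2}{\sqrt n}\Big)_{j\le m}.$$
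From now on $\nu=\mathrm{sign}(\bar h)$, and $\vartheta_t$ is the angle between the lines through $\omega^t$ and $p_\nu$. Call $S$ *good* if it is balanced and $\frac14\le\|\bar h\|\le2$. The next two lemmas are conditional on a good $S$, with $n$ large.

**Lemma 4 (Decoding).** There is a stopping time $T$, preceded by at most $Cn^4/c_0$ visits, such that $\vartheta_T\le3r$ with probability at least $1-C/n$.

**Lemma 5 (Trapping).** Let $Q\ge1$, and let $c_0$ be small enough depending on $Q$. Given $\vartheta_T\le3r$, with probability at least $1-e^{-Qr}$ we have $\vartheta_t\le r/2$ at all times after $C_Qn^4/c_0$ further visits.

Near $p_\nu$, the loss is lower on examples with $s=\nu_j$. These examples are over-represented in the sample by a fraction of order $\sqrt{m/n}$, which gives Theorem 2.

## 5 COMPARISON WITH EARLIER BOUNDS

### 5.1 Uniform Dissipativity

Write $L_B$ for the regularized loss on a batch $B$. Uniform dissipativity in [10] requires, for some $\alpha_0>0$,
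$$2\langle\nabla L_B(\theta)-\nabla L_B(\theta'),\theta-\theta'\rangle-\frac{\eta\delta}{k^2}\sum_{i\in B}\|\nabla f(\theta,x_i)-\nabla f(\theta',x_i)\|^2\ge\alpha_0\|\theta-\theta'\|^2.\tag{5}$$
This forces $L_B$ to be $\alpha_0/2$-strongly convex, so $M\ge\alpha_0/2$. We therefore disregard the side condition $M<\alpha_0/2$ in Assumption 2 of [10]. In the regime of (5), the standard coupling argument [9, 19] already gives an explicit bound.

**Proposition 3 (Mean-square regime).** Assume A1, A3 and $\|\nabla f\|\le G$. Suppose that, for every batch, one step of (1) with common noise contracts mean squared distances by a factor $1-\eta\alpha<1$. Then
$$\sup_t\varepsilon_{stab}(\theta_t)\le\frac{4G_*(G_*+G\sqrt\delta)}{\alpha n},\qquad G_*=G+G^2\Big(1+\frac{G^2}{\mu^2}+\frac{\eta\delta G^2}{k\mu}\Big)^{1/2}.$$
When positive, $\alpha=\alpha_0-\eta M^2$ is valid under (5), and $\alpha=2\mu-\eta\mu^2-\tau$ is valid under A2.

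Under A1 and A2, condition (5) holds with $\alpha_0=2\mu-\tau$ whenever $\tau<2\mu$. By (2), it identifies the correct worst-case threshold as $\eta\to0$.

At positive learning rates the two thresholds differ. For $k\le3$ and small $\eta$, the rate $1/n$ persists beyond $\tau=2\mu$. For $k\ge5$ and small $\eta$, there are uniformly dissipative problems on which the discrete algorithm overfits. This does not contradict the bound of [10], which depends on $d$ and has an additive term of order $\eta$.

### 5.2 SGLD

On the problems of Theorem 2, $\|\nabla\ell\|\le C$. Replace the label noise by parameter-independent noise of any size. It cancels under the coupling, so
$$\mathbb E\|\Delta_{t+1}\|\le\rho\,\mathbb E\|\Delta_t\|+2\eta C/n,$$
and $\varepsilon_{stab}\le2C^2/(\mu n)$ as in [9]. The overfitting is therefore caused by the form of the noise. Table 1 collects the bounds.

**Table 1.** Time-independent generalization error.

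| Algorithm | Regime | Error | Source |
|---|---|---|---|
| SGD, SGLD | A1, Lipschitz $\ell$ | $O(1/n)$ | argument of [9] |
| Label noise SGD | (5), $\eta\asymp n^{-2/3}$ | $\mathrm{poly}(d)\,n^{-2/3}$ | [10] |
| Label noise SGD | (5), $\eta\le\alpha_0/(2M^2)$ | $O(1/n)$ | Proposition 3 |
| Label noise SGD | $\Lambda<0$ | $\Theta(1/n)$ | Theorem 1 |
| Label noise SGD | $\Lambda=0$ | $O(n^{-1/2}\log n)$ | Theorem 1 |
| Label noise SGD | $\Lambda>0$ | $\Theta(\min\{1,\sqrt{d/n}\})$ | Theorem 2 |

## 6 CONCLUSION

Strong convexity gives label noise SGD a dimension-free generalization guarantee exactly up to the noise level $\Lambda=0$. Beyond that level, the worst-case error matches uniform convergence.

The lower bound uses a designed model and a fixed rank-one initial point. Its constants are not optimized. They deteriorate as $\eta\to0$, because the proof uses Gaussian tails to reach $\mathcal A$. We have not determined the exact rate at $\Lambda=0$, or whether standard architectures show the same transition.

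# Supplementary Materials

## A Technical Backgrounds

**Random walks [12].** Let $\Xi_i$ be a random walk from $0$ with centered i.i.d. steps of finite, positive variance. There is a constant $C$, depending on the step law, such that for all $x\ge0$ and $j\ge0$,
$$\mathbb P\Big(\min_{i\le j}\Xi_i\ge-x\Big)\le\frac{C(1+x)}{\sqrt{j+1}}.\tag{6}$$

**Negative Gaussian moments.** If $Z$ is a real Gaussian variable with nonzero mean and any variance, then for $0<\sigma<1$,
$$\mathbb E|Z|^{-\sigma}\le C_\sigma|\mathbb EZ|^{-\sigma}.\tag{7}$$
Indeed, on $[-\frac12,\frac12]$ the density of $Z/\mathbb EZ$ is bounded by an absolute constant.

**Anticommuting matrices.** Take
$$\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-a)}.$$
Then $(\sum_av_a\Gamma_a)^2=\|v\|^2I$ for $v\in\mathbb R^q$. For $\|e\|=1$, the choice $v_a=\langle e,\Gamma_ae\rangle$ gives $\|v\|^2=\langle e,\sum_av_a\Gamma_ae\rangle\le\|v\|$. Thus
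$$\sum_a\langle e,\Gamma_ae\rangle^2\le1.\tag{8}$$

**Codes.** By Hoeffding's inequality, a normalized random sign vector in $\mathbb R^{6m}$ has inner product above $1/2$ with a given unit vector with probability at most $e^{-3m/4}<2^{-m}$. The vectors $w_\nu$ can therefore be chosen greedily.

## B Missing Proofs

### B.1 Proofs for the Dimension-Free Bounds

**Proof of Lemma 1.** By A1 and $\eta\le1/M$, the noiseless part of (1) is a $\rho$-Lipschitz map. By A2 and A3, its value at $0$ has norm at most $\eta G$. Induction gives the first claim.

Given $\mathcal G$, the directions $\xi_t/\|\xi_t\|$ are independent and uniform on the sphere. Hence, given $\mathcal G$ and the earlier noise, $\xi_t$ has mean zero and covariance $\|\xi_t\|^2I_k/k$. The cross term in $\|\Delta_{t+1}\|^2$ has conditional mean zero. The other two terms have conditional mean at most
$$\rho^2\|\Delta_t\|^2+\frac{\beta^2\|\xi_t\|^2}{k}\sum_{i\in B_t}\|\nabla f(\theta_t,x_i)-\nabla f(\hat\theta_t,x_i)\|^2\le A_t\|\Delta_t\|^2.\qquad\square$$

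**Proof of Theorem 1.** By A2 and A3,
$$|\ell(\theta,z)-\ell(\hat\theta,z)|\le G\big(1+\tfrac G2(\|\theta\|+\|\hat\theta\|)\big)\|\theta-\hat\theta\|.\tag{9}$$
Fix $t$. If the replaced index has never been used, then $\Delta_t=0$. For $0\le j<t$, it was last used at step $t-j-1$ with probability $\frac kn(1-\frac kn)^j$, independently of the noise.

On that event, apply Lemma 1 starting from each time $t-i$ with $0\le i\le j$, using $\|\Delta_{t-i}\|\le2Y_{t-i}$. With $\Xi_i=\sum_{l=1}^i\log A_{t-l}$, this gives
$$\varepsilon_{stab}(\theta_t)\le\frac{2Gk}n\sum_{j<t}\Big(1-\frac kn\Big)^ju_j,\qquad u_j=\mathbb E\Big[(1+GY_t)\min_{0\le i\le j}Y_{t-i}e^{\Xi_i/2}\Big].\tag{10}$$
The $Y_t$ have uniformly bounded sub-Gaussian norms, by the triangle inequality.

*The case $\Lambda<0$.* Choose $\sigma\in(0,1)$ with $\mathbb EA_0^\sigma<1$. The minimum in (10) is at most $Y_t^{1-\sigma}Y_{t-j}^\sigma e^{\sigma\Xi_j/2}$. Cauchy–Schwarz gives $u_j\le C(\mathbb EA_0^\sigma)^{j/2}$, so (10) is at most $C/n$.

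*The case $\Lambda=0$.* Here $\delta>0$, so the walk is non-degenerate. Integrating (6) against $\frac12e^{-x/2}dx$ gives
$$\mathbb E\min_{i\le j}e^{\Xi_i/2}\le C/\sqrt{j+1}.$$
Outside an event of probability at most $(j+2)^{-2}$, we have $\max_{i\le j}Y_{t-i}\le C\sqrt{\log(j+2)}$. On the exceptional event, use $i=0$ and Cauchy–Schwarz. It follows that $u_j\le C\log(j+2)/\sqrt{j+1}$, so (10) is at most $C\log(2n)/\sqrt n$.

*The lower bound $c/n$.* Take $\lambda=\mu$, $\theta_0=0$, uniform labels $y=\pm1$ and $f(\theta,x)=\langle v,\theta\rangle$, where $\|v\|=\min\{G,\sqrt{M-\mu}\}$. If $\bar y$ is the mean label, then $\mathrm{gen}(\theta)=\bar y\langle v,\theta\rangle$ and
$$\mathbb E[\langle v,\theta_t\rangle\mid S]=\eta\|v\|^2\bar y\sum_{l<t}\big(1-\eta(\mu+\|v\|^2)\big)^l.$$
Hence $\mathbb E\,\mathrm{gen}(\theta_t)\ge\eta\|v\|^2/n$ for $t\ge1$. $\square$

**Proof of Proposition 3.** Condition on the batches. Since $(\rho x+\eta G)^2\le\rho x^2+\eta G^2/\mu$,
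$$\mathbb E\|\theta_{t+1}\|^2\le\rho\,\mathbb E\|\theta_t\|^2+\eta G^2/\mu+\eta^2\delta G^2/k.$$
Therefore $G(1+G\|\theta_t\|)$ has $L^2$ norm at most $G_*$, and likewise for $\hat\theta_t$.

Let $d_t$ be the conditional $L^2$ norm of $\Delta_t$. Update both points using $S$, and then correct for the replaced example. This gives
$$d_{t+1}\le(1-\eta\alpha/2)\,d_t+\frac{2\eta}k(G_*+G\sqrt\delta)\,\mathbf 1\{B_t\text{ contains the replaced index}\}.$$
Averaging over the batches gives $\mathbb Ed_t\le4(G_*+G\sqrt\delta)/(\alpha n)$. Now apply (9) and Cauchy–Schwarz. Both stated values of $\alpha$ follow by expanding the one-step mean squared distance. $\square$

### B.2 Proofs for Overfitting

Throughout, $c$ and $C$ are independent of $c_0$ and $Q$. A superscript $+$ denotes the value after one step.

#### B.2.1 Recurrence

**Proof of Lemma 2.**

*The assumptions.* The product rule gives $\|\nabla^2F_a\|_{op}\le\kappa_0(1+\frac52\cdot\frac{\epsilon}{3\kappa})\le\kappa$. The supports of $F_a$ and $\Phi_{j,s}$ are disjoint. Hence
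$$\frac{f_0}2\le f\le\frac{3f_0}2,\qquad\|\nabla f\|\le\kappa\min\{R,\|\theta\|\},\qquad\|\nabla^2f\|_{op}\le\kappa,\qquad\|\nabla^2\ell\|_{op}\le3\kappa^2R^2.$$
Assumptions A1–A3 hold once $3\kappa^2R^2\le\epsilon$, $\kappa R\le G$, $f_0\le1$ and $4R\le1$. The loss is also bounded and Lipschitz.

Since $\nabla\ell(0,z)=0$, the noiseless step multiplies $\|\theta\|$ by a factor in $[\rho_-,\rho]$, where $\rho_-=1-\eta(\lambda+\epsilon)>0$.

*Repulsion from the origin.* Let $Z_*=(\rho_0^2+\beta^2\kappa_0^2\|\xi\|^2)^{1/2}$. By (3), there is $\sigma\in(0,\frac14)$ with $\mathbb EZ_*^{-\sigma}<1$. Choose $r_1\in(0,R)$ with $\varphi=1$ on $[0,r_1/R]$. For $0<\|\theta\|\le r_1$, put $e=\theta/\|\theta\|$ and number the batch elements $1,\dots,k$. Then
$$Z:=\frac{\|\theta^+\|}{\|\theta\|}=\Big\|\rho_0e+\beta\kappa_0\sum_i\xi_i\Gamma_{a_i}e+e'\Big\|,\qquad\|e'\|\le\tfrac32\eta\kappa^2R^2,$$
where $e'$ does not depend on $\xi$.

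Project onto the unit vector $\Gamma_{a_1}e$ and condition on everything except $\xi_1$. This bounds $Z$ below by the modulus of a Gaussian variable with variance $\beta^2\kappa_0^2$. Hence $\mathbb EZ^{-1/2}$ is bounded independently of $q$ and $R$.

For balanced $S$, the $a_i$ are distinct with probability at least $1-k^2/q$. When they are distinct,
$$\Big\|\rho_0e+\beta\kappa_0\sum_i\xi_i\Gamma_{a_i}e\Big\|^2=Z_*^2+2\rho_0\beta\kappa_0\sum_i\xi_i\langle e,\Gamma_{a_i}e\rangle.$$
By (8), the last sum has second moment at most $2k/q$. Thus $Z-Z_*\to0$ in probability as $q\to\infty$ and $R\to0$, uniformly in $\theta,m,n$ and balanced $S$. The variables $Z^{-\sigma}$ are bounded in $L^2$. We may therefore fix $q$ and $R$ so that $\mathbb EZ^{-\sigma}\le1-c$.

*A drift inequality.* For $\|\theta\|>r_1$, condition on the batch and project $\theta^+$ onto the direction of its mean. By (7), $\mathbb E\|\theta^+\|^{-\sigma}\le C$. Also $\mathbb E\|\theta^+\|^2\le\rho^2\|\theta\|^2+C$ everywhere.

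Set $W(\theta)=\|\theta\|^{-\sigma}+\|\theta\|^2$. Iterating these bounds gives constants $\varrho<1$ and $C_1$ such that
$$\mathbb E_\theta W(\theta_t)\le\varrho W(\theta)+C_1\qquad(t\ge1).$$
Choose $K_0\ge(C_1+1)/(1-\varrho)$ so large that $\mathbb P(W(\theta_t)\le K_0)\ge\frac12$ for all $t$ and all $\theta_0\in\mathcal A$.

*Reaching $\mathcal A$.* Start from $W(\theta)\le K_0$. If $\|\xi_t\|$ is below a small constant, step $t$ multiplies the norm by a factor in $[\rho_-/2,(1+\rho)/2]$. So there are constants $L$ and $r_2>0$ such that $\|\theta_{L-1}\|\in[r_2,r_1]$ with probability at least $c$.

At the next step, keep $\xi_2,\dots,\xi_k$ small. Then $\theta_L$ is affine in $\xi_1$, has norm at most $R$ at $\xi_1=0$, and has slope of norm between $\beta\kappa_0r_2$ and $\beta\kappa_0r_1$. It therefore lies in $\mathcal A$ for an interval of $\xi_1$ of length at least $R/(\beta\kappa_0r_1)$ inside $[0,5R/(\beta\kappa_0r_2)]$.

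Thus $\mathbb P_\theta(\theta_L\in\mathcal A)\ge2p_*$ on $\{W\le K_0\}$, for a constant $p_*>0$. The Markov property at time $t-L$ gives $\mathbb P(\theta_t\in\mathcal A\mid S)\ge p_*$.

*Return times.* Let $U=W+(C_1+1)/(2p_*)$. Treating $W\le K_0$ and $W>K_0$ separately gives
$$\mathbb E_\theta[U(\theta_L);\,\theta_L\notin\mathcal A]\le U(\theta)-1.$$
By iteration, the mean time to the next visit is at most $LU(\theta)$, which is bounded on $\mathcal A$. The strong Markov property completes the proof. $\square$

#### B.2.2 Dynamics of the Direction

**Proof of Lemma 3.** We have $\|\omega(\theta)\|\le1$ and $\omega_0(\theta)=\|\theta e_0\|/\|\theta\|$. On the support of $\Phi$, both $\|\theta\|$ and $\|\theta e_0\|$ lie in $[R/2,5R]$. There, $\omega(\theta)$ is built from a bounded bilinear map and the reciprocals of these norms. Its first two derivatives are thus bounded independently of the dimension. The chain rule gives admissibility.

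Now let $\theta=u\omega^\top$. If $\|\theta\|\le2R$, each $\nabla f(\theta,x)$ is a linear combination of $\theta$ and $\Gamma_a\theta$. The step changes only $u$, in agreement with $J=0$ and $V=0$.

Suppose $\|\theta\|>2R$. If $\omega_0<1/4$, the step is multiplication by $\rho_0$. Otherwise put $\hat u=u/\|u\|=\theta e_0/\|\theta e_0\|$. The differential of the unit vector $\theta e_0/\|\theta e_0\|$ is orthogonal to $u$, so $\theta^\top$ annihilates it. Since $d\|\theta\|=\hat u^\top(d\theta)\omega$, we obtain
$$d\omega=\Pi_\omega(d\theta)^\top\hat u/\|\theta\|.$$
Writing $\tilde\Psi_i(\omega)=\upsilon(\omega_0)\Psi_i(\omega)$, it follows that
$$\nabla\Phi_i(\theta)=u\Big[\frac{\chi'(\|\theta\|)}{\|\theta\|}\tilde\Psi_i(\omega)\,\omega+\frac{\chi(\|\theta\|)}{\|\theta\|^2}\Pi_\omega\nabla\tilde\Psi_i(\omega)\Big]^\top.$$
Every term of (1) now has left factor $u$, so the rank remains at most one. This also gives (4) when $\omega_0>1/3$. Finally, given the batch, $\theta^+$ is Gaussian with nonzero mean, so it is almost surely nonzero. $\square$

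#### B.2.3 Decoding

**Proof of Lemma 4.** Replace $p(\omega)$ by the constant $p_\nu$ in $H_{j,s}$ and average over $S$. The negative gradient of the result is
$$\mathcal F(\omega)=g(\omega_1)\bar h+(1-g(\omega_1))p_\nu-g'(\omega_1)\big(3+\langle\omega,p_\nu\rangle-\langle h,\bar h\rangle\big)e_1.$$
Since $\|\bar h\|\le2$, this field is bounded and Lipschitz on the unit ball with absolute constants, and the last bracket is non-negative. Let $\omega^*(\tau)$ solve $\dot\omega^*=\Pi_{\omega^*}\mathcal F(\omega^*)$ from $\omega^0$. In this proof, $\tau$ denotes time.

*The deterministic curve.* We have $\omega^*=z/\|z\|$, where $\dot z=\|z\|\mathcal F(z/\|z\|)$ and $z(0)=\omega^0$. The solution has the form
$$z=e_0/\sqrt2+z_1e_1+a_1\bar h+a_2p_\nu,\qquad\dot a_1=g\|z\|,\quad\dot a_2=(1-g)\|z\|,\quad\dot z_1\le0,$$
with $a_1(0)=a_2(0)=0$. In particular $\|z\|\ge1/\sqrt2$. Since $\dot z_1=0$ when $z_1\le\|z\|/2$, we have $0<z_1\le1/\sqrt2$.

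The coefficient $a_1$ increases only while $\|z\|<2z_1\le\sqrt2$. So $a_1\|\bar h\|\le\sqrt2$ at all times, and
$$\|z-a_2p_\nu\|\le\sqrt3,\qquad a_2\ge\tau/\sqrt2-4\sqrt2.$$
The angle to $p_\nu$ therefore first equals $2r$ at a time $\tau_*\le C$. On $[0,\tau_*]$ we have $\|z\|\le C$, and the following hold.

1. $\omega_0^*\ge(1+a_2)/(\sqrt2(\sqrt3+a_2))\ge1/\sqrt6>1/3$.
2. For $\nu'\ne\nu$, we have $\langle\omega^*,p_{\nu'}\rangle\le\sqrt{5/8}<\cos5r$. This is because the $w$-component of $\omega^*$ is a non-negative multiple of $w_\nu$.
3. Whenever $\omega_1^*\le2/3$, we have $\nu_jh_j^*\ge c/\sqrt n$ for all $j$. Indeed, $z=\omega^0+a_1\bar h$ until $\omega_1^*$ first equals $2/3$, at which time $a_1\|\bar h\|=1/\sqrt8$. Moreover $a_1$ is non-decreasing and $|\bar h_j|\ge1/(2\sqrt n)$.

For large $n$, consider points within distance $2/n$ of this curve. There, $\upsilon=1$ and every term $b(\langle\omega,p_{\nu'}\rangle)$, including $\nu'=\nu$, vanishes. Also, either $g(\omega_1)=1$ or $p(\omega)=p_\nu$. With $\epsilon_n=c_0n^{-4}$, it follows that on this neighborhood
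$$-\frac1n\sum_i\nabla\Psi_i=\epsilon_n\mathcal F,\qquad|\Psi_i|+\|\nabla\Psi_i\|\le C\epsilon_n\sqrt n.\tag{11}$$

*Tracking the curve.* Define
$$\gamma_t=\frac{\epsilon_n\eta f_0\,\chi(\|\theta_t\|)}{\rho_0\|\theta_t\|^2},\qquad\tau_t=\sum_{l<t}\gamma_l.$$
Let $T$ be the first time that $\tau_t\ge\tau_*$ or $\|\omega^t-\omega^*(\tau_t)\|>1/n$. We always have $\gamma_t\le C\epsilon_n$, and $\gamma_t\ge c\epsilon_n$ at each visit. So at most $C/\epsilon_n$ visits precede $T$, and $T$ is finite by Lemma 2.

Write $\mathbb E_t$ for expectation given the past. For $t<T$, use (4), (11), $(\chi')^2\le C\chi$, and $f=f_0+O(\epsilon_n\sqrt n)$ where $\chi\neq0$. These give
$$\mathbb E_t(J^2+\|V\|^2)\le C\epsilon_nn\gamma_t,\qquad\|\mathbb E_tV-\gamma_t\Pi_{\omega^t}\mathcal F(\omega^t)\|\le C\epsilon_nn\gamma_t.$$
Moreover,
$$\|\omega^{t+1}-\omega^t-V\|\le C(J^2+\|V\|^2),\qquad\|\omega^{t+1}-\omega^t\|\le C(|J|+\|V\|).$$
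For small $(J,V)$, these two bounds follow from Taylor's formula, since $V\perp\omega^t$ and $\omega^t_0>1/3$. Otherwise they follow because both directions are unit vectors.

Thus $\omega^{t+1}=\omega^t+\gamma_t\Pi_{\omega^t}\mathcal F(\omega^t)+E_t$, where both $\|\mathbb E_tE_t\|$ and $\mathbb E_t\|E_t\|^2$ are at most $C\epsilon_nn\gamma_t$. Put $E_*=\max_{t\le T}\|\sum_{l<t}E_l\|$. Since $\tau_T\le C$, Doob's inequality gives $\mathbb EE_*^2\le C\epsilon_nn$.

The sequence $\omega^*(\tau_t)$ obeys the same recursion with errors $O(\gamma_t^2)$. The discrete Grönwall inequality gives
$$\max_{t\le T}\|\omega^t-\omega^*(\tau_t)\|\le C(E_*+\epsilon_n).$$
This exceeds $1/n$ with probability at most $C\epsilon_nn^3\le C/n$. Otherwise $\tau_*\le\tau_T\le\tau_*+C\epsilon_n$, and hence $\vartheta_T\le3r$. $\square$

#### B.2.4 Trapping

**Proof of Lemma 5.** Suppose $\vartheta=\vartheta_t<4r$. Then $g=0$, $\upsilon=1$ and $p(\omega)=p_\nu$ near $\omega^t$, so
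$$\Psi_i=-c_0\big[(2+s_i\nu_{j_i})\,b(\cos\vartheta)+n^{-4}(3+\cos\vartheta)\big].$$
If $\chi(\|\theta_t\|)=0$ or $\vartheta=0$, the direction does not change. Assume otherwise, and for this proof set
$$\iota=b'(\cos\vartheta)+n^{-4},\qquad\gamma=\gamma_t=c_0\,\chi(\|\theta_t\|)\,\iota\le Cc_0.$$
Since $b\le b'$ on $[-1,1]$, we have $|\Psi_i|\le4c_0\iota$. Also
$$\tfrac12c_0\iota\vartheta\le\partial_\vartheta\Psi_i\le3c_0\iota\vartheta.$$
Let $\mathbf n$ be the unit tangent at $\omega^t$ pointing away from $p_\nu$. By (4) and $f\ge f_0/2$, we have $V=-v\vartheta\,\mathbf n$, where
$$\mathbb E_tv\ge c\gamma,\qquad|v|\le C\gamma(1+\|\xi\|),\qquad|J|\le C\sqrt\gamma\,(1+\|\xi\|).$$
The step stays in the plane of $\omega^t$ and $p_\nu$. Hence
$$\vartheta^+\le\vartheta|1+X|,\qquad X=-\frac1\vartheta\arctan\frac{v\vartheta}{1+J}.$$

Let $\mathcal V(\vartheta)=\sqrt\vartheta\,e^{Q\vartheta}$ and $\mathcal E=\{\|\xi\|\le\gamma^{-1/4}\}$. For small $c_0$, on $\mathcal E$ we have $|J|,|X|\le\frac12$ and $X=-v+O(\gamma^{3/2}(1+\|\xi\|)^2)$. On the same event,
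$$\frac{\mathcal V(\vartheta^+)}{\mathcal V(\vartheta)}\le e^{(1/2+Q\vartheta)X}\le1+\big(\tfrac12+Q\vartheta\big)X+C_QX^2.$$
Every fixed moment of $1+\|\xi\|$ restricted to $\mathcal E^c$ is $O(\gamma^6)$. So the contribution of $\mathcal E$ to the mean of this ratio is at most $1-c\gamma+C_Q\gamma^{3/2}$.

On $\mathcal E^c$, the ratio is at most $C_Q(1+|v|^{1/2}|1+J|^{-1/2})$. Given the batch, $J$ is Gaussian with mean of modulus at most $\frac12$. Thus $\mathbb E_t|1+J|^{-3/4}\le C$ by (7). Hölder's inequality with exponents $3$ and $3/2$ bounds the contribution of $\mathcal E^c$ by $C_Q\gamma^2$.

For $c_0$ small depending on $Q$, we conclude that
$$\mathbb E_t\mathcal V(\vartheta_{t+1})\le e^{-c\gamma_t}\mathcal V(\vartheta_t)\qquad\text{whenever }\vartheta_t<4r.$$
This also holds trivially in the two excluded cases. Therefore $\mathcal V(\vartheta_t)\exp(c\sum_{T\le l<t}\gamma_l)$, stopped when $\vartheta_t\ge4r$, is a non-negative supermartingale. By the maximal inequality, it reaches $\mathcal V(4r)$ with probability at most $\mathcal V(3r)/\mathcal V(4r)\le e^{-Qr}$.

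Outside that event, the process is never stopped and $\mathcal V(\vartheta_t)\le\mathcal V(4r)\exp(-c\sum_{T\le l<t}\gamma_l)$. Each visit contributes at least $c_0n^{-4}$ to the sum, which proves the claim. $\square$

#### B.2.5 Completing the Proof of Theorem 2

**Lower bound.** Take $m=\min\{n,\lfloor(d/D-2)/7\rfloor\}$. Any remaining coordinates start at zero and are ignored by the model.

The variable $\|N\|^2/n$ has mean $1$ and variance at most $2/m$, and $\|\bar h-N/\sqrt n\|\le\frac12$. By Chebyshev's inequality, applied also to the frequencies of $a$, the sample is good with probability at least $1-C/m$.

Fix $t\ge n^5$ and let $\mathcal S=\{S\text{ is good and }\vartheta_t\le r/2\}$. By Lemma 2 and Markov's inequality, for a good sample the visits required by Lemmas 4 and 5 occur before time $n^5$ except with probability $C_Q/(c_0n)$. Hence
$$\mathbb P(\mathcal S^c)\le e^{-Qr}+\frac Cm+\frac{C_Q}{c_0n}.\tag{12}$$

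Because $F_a$ and $\Phi_{j,s}$ have disjoint supports,
$$\ell=\tfrac12(f_0+F_a)^2+\tfrac12(f_0+\Phi_{j,s})^2-\tfrac12f_0^2.$$
Accordingly, write $\mathrm{gen}(\theta_t)=\mathrm{gen}^F+\mathrm{gen}^\Phi$. The first part of the loss is bounded and depends on the example only through $a$. Thus $\mathbb E|\mathrm{gen}^F|\le C\sqrt{q/n}$.

Let $\mathcal D$ be the $\ell_1$ distance between the empirical and uniform laws of $(j,s)$. Then
$$|\mathrm{gen}^\Phi|\le Cc_0\mathcal D,\qquad\|N\|_1/n\le\mathcal D,\qquad\mathbb E\mathcal D^2\le2m/n.$$

On $\mathcal S$ we have
$$f_0+\Phi_{j,s}(\theta_t)=f_*-c_0\,\chi(\|\theta_t\|)\,b(\cos\vartheta_t)\,s\nu_j,$$
where $f_*\ge f_0/2$ does not depend on $(j,s)$. The function $s\nu_j$ has square $1$, population mean $0$ and empirical mean $\|N\|_1/n$. So on $\mathcal S$,
$$\mathrm{gen}^\Phi=c_0f_*\,\chi(\|\theta_t\|)\,b(\cos\vartheta_t)\frac{\|N\|_1}n\ge c\,c_0\,\mathbf 1_{\{\theta_t\in\mathcal A\}}\frac{\|N\|_1}n.$$
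Lemma 2 gives $\mathbb P(\theta_t\in\mathcal A\mid S)\ge p_*$ for every good $S$. Consequently
$$\mathbb E\,\mathrm{gen}^\Phi\ge c\,c_0\,p_*\frac{\mathbb E\|N\|_1}n-Cc_0\,\mathbb E[\mathcal D;\mathcal S^c].$$

Since $m\le n$, we have $\mathbb EN_j^2=n/m$ and $\mathbb EN_j^4\le4(n/m)^2$. Hölder's inequality gives $\mathbb E|N_j|\ge\frac12\sqrt{n/m}$. Applying Cauchy–Schwarz to the error term, we obtain
$$\mathbb E\,\mathrm{gen}(\theta_t)\ge c_0\sqrt{\frac mn}\Big(c-C\,\mathbb P(\mathcal S^c)^{1/2}\Big)-\frac C{\sqrt n}.$$
Choose first $Q$ large, then $c_0$ small enough for Lemmas 3 and 5, and finally $n_0$ large. By (12), the bracket is at least $c/2$. The last term is absorbed because $m$ is large. Since $m\ge c\min\{n,d\}$, the lower bound follows.

**Upper bound.** Consider any problem. On the ball of radius $K\ge1$, the losses are $CK$-Lipschitz and take values in $[0,CK^2]$. Symmetrization and Dudley's entropy integral give
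$$\mathbb E\sup_{\|\theta\|\le K}|L_{\mathcal P}(\theta)-L_S(\theta)|\le CK^2\min\{1,\sqrt{d/n}\}.$$
By Lemma 1, $\|\theta_t\|\le Y_t$, where $Y_t$ is independent of $S$ and has uniformly bounded second moment. Condition on $Y_t$, take $K=1+Y_t$ and average. $\square$
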